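# A short proof of the minimum entropy contrast for blind source extraction by normal scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cruces, Cichocki and Amari showed that minimizing the sum of the entropies of $E$ white outputs extracts the $E$ sources of lowest entropy from a linear mixture of independent, unit variance sources. The entropies are taken to be finite, and the desired sources must be non-Gaussian and of strictly lower entropy than the rest. Their proof rests on the entropy power inequality. We give a short proof which does not assume that inequality and needs no continuity or positivity of the densities. The sources and the output are each mapped monotonically to a standard Gaussian variable. One integration by parts bounds the resulting correlations from below, and Bessel's inequality bounds them from above. We also obtain the companion theorems for cumulants, given finite moments of the relevant order, and for square summable convolutive mixtures of i.i.d. sources.

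## 1 Introduction

Blind source extraction asks for a few independent sources to be recovered from observations of an unknown linear mixture. Work on blind deconvolution [5] and on projection pursuit [8] established that one source can be found by looking for the least Gaussian output. Cruces, Cichocki and Amari [4, Theorem 3] extended this principle to a group of sources extracted at once.

The difficulty of their theorem lies in the entropy power inequality (EPI), which they quote, and in its case of equality. The classical proofs of the EPI [1, 14] integrate an inequality for Fisher information along the heat flow, and this route also settles equality for arbitrary densities [2, 7].

The simplest route known to us is the transport proof of Rioul [12], which Rioul and Zamir [13] applied to source extraction. It writes the sources as functions of Gaussian variables, rotates these variables, conditions on the complementary coordinates, and changes variables in the conditional entropy. It assumes densities that are continuous and positive on an interval. Other densities are reached by smoothing and a continuity theorem for entropy. That limit does not preserve strict inequality, which is what identifies the sources.

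The aim of this paper is a simpler complete proof. The idea is to make the *output* Gaussian as well as the sources. Write $u^*$ for the standard Gaussian variable obtained from $u$ by a nondecreasing map. If $y=\sum_j u_j$ has independent terms of finite variance and entropy, we show that

$$\mathbb E[u_j^*\,y^*]\ \ge\ e^{h(u_j)-h(y)} .$$

The $u_j^*$ are orthonormal, so the squares of these correlations add up to at most one, and this is already the EPI. No rotation, conditional entropy, smoothing or induction on the number of sources is needed. We have not found this bound, or this derivation of the EPI, in the literature. The ingredients are classical and are credited in section 3.

Section 2 fixes the model and proves two lemmas, and section 3 deduces the minimum entropy theorem. Sections 4 and 5 treat cumulants and convolutive mixtures. Section 6 concludes.

## 2 Signal model and basic lemmas

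The sources $\mathbf s=[s_1,\dots,s_N]^T$ are real and independent, with zero mean and unit variance. Mixing and separation together act as an $E\times N$ matrix $\mathbf G$, where $1\le E\le N$, and the outputs are constrained to be white:

$$\mathbf y=\mathbf G\mathbf s,\qquad \operatorname{Cov}(\mathbf y)=\mathbf G\mathbf G^T=\mathbf I_E. \tag{1}$$

For a variable $u$ with density $p_u$, let $h(u)=-\mathbb E\log p_u(u)$, with natural logarithms. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and put $h_\varphi=\frac12\log(2\pi e)$. We use two elementary properties of entropy [3]. First, $h(au)=h(u)+\log|a|$ for $a\ne0$. Second, a density of unit variance has a well defined entropy in $[-\infty,h_\varphi]$, equal to $h_\varphi$ exactly when the density is Gaussian.

Let $F_u$ be the distribution function of $u$. On the open interval $I_u=\{t:0<F_u(t)<1\}$ put $g_u=\Phi^{-1}\circ F_u$. The *normal score* of $u$ is

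$$u^*=g_u(u).$$

By the usual quantile transform, $u^*$ is standard Gaussian and $u=T_u(u^*)$ almost surely. Here $T_u(z)=\min\{t:F_u(t)\ge\Phi(z)\}$ is nondecreasing and left continuous on $\mathbb R$.

Since $\Phi^{-1}$ is locally Lipschitz, $g_u$ is locally absolutely continuous, with derivative $g_u'=p_u/\varphi(g_u)$. For $u$ of finite variance it follows that

$$\mathbb E\log g_u'(u)=h_\varphi-h(u). \tag{2}$$

**Lemma 1 (Correlation of normal scores).** *Let $y=u+v$, where $u$ and $v$ are independent with finite variances and $u$ has a density of finite entropy. Then $h(y)$ is finite and*

$$\mathbb E[u^*y^*]\ \ge\ e^{h(u)-h(y)} .$$

*Proof.* We begin with an integration by parts. For $t\in I_u$, the events $\{u>t\}$ and $\{u^*>g_u(t)\}$ differ by a null set, so

$$\mathbb E[u^*1_{u>t}]=\int_{g_u(t)}^\infty z\varphi(z)\,dz=\varphi(g_u(t)).$$

Let $f$ be nondecreasing and locally absolutely continuous on $I_u$, with $\mathbb E f(u)^2<\infty$. For a median $m$ of $u$, write

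$$f(u)-f(m)=\int_{I_u}f'(t)\,(1_{u>t}-1_{m>t})\,dt .$$

After multiplication by $u^*$ the integrand is nonnegative, because $g_u(m)=0$. Tonelli's theorem and $\mathbb Eu^*=0$ give

$$\mathbb E[u^*f(u)]=\int_{I_u}f'(t)\,\varphi(g_u(t))\,dt\ \ge\ \mathbb E\,\frac{f'(u)}{g_u'(u)}, \tag{3}$$

where the inequality only discards the set on which $p_u=0$.

The sum $y$ has a density. For almost every value $b$ of $v$, the variable $g_y(u+b)$ is almost surely defined and square integrable. Since $I_y$ is an interval, it then contains $I_u+b$, so (3) applies to $f=g_y(\cdot+b)$. Averaging over $b$, and then using Jensen's inequality and (2), we get

$$\mathbb E[u^*y^*]\ \ge\ \mathbb E\,\frac{g_y'(y)}{g_u'(u)}\ \ge\ \exp\mathbb E\log\frac{g_y'(y)}{g_u'(u)}\ =\ e^{h(u)-h(y)} . \tag{4}$$

The left side is at most $1$, which excludes $h(y)=-\infty$. $\square$

**Lemma 2 (Entropy of a mixture).** *Let $(s_j)$ be a finite or countable family of independent variables with zero mean and unit variance, whose entropies form a bounded set. Let $y=\sum_ja_js_j$ with $\sum_ja_j^2=1$. Then*

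$$h(y)\ \ge\ \sum_ja_j^2\,h(s_j). \tag{5}$$

*If equality holds, every $s_j$ with $0<|a_j|<1$ is Gaussian.*

*Proof.* Drop the terms with $a_j=0$, and put $u_j=a_js_j$ and $c_j=\mathbb E[u_j^*y^*]$. By Lemma 1, $c_j\ge|a_j|e^{h(s_j)-h(y)}>0$. The $u_j^*$ are independent standard Gaussian variables, hence orthonormal. Bessel's inequality and $e^x\ge1+x$ yield

$$1\ \ge\ \sum_jc_j^2\ \ge\ \sum_ja_j^2e^{2(h(s_j)-h(y))}\ \ge\ 1+2\Big(\sum_ja_j^2h(s_j)-h(y)\Big), \tag{6}$$

which proves (5).

Suppose that equality holds in (5). Then $\sum_jc_j^2=1$, and so $y^*=\sum_jc_ju_j^*$. Fix $j$ with $|a_j|<1$ and write

$$u=u_j,\qquad c=c_j,\qquad v=\sum_{k\ne j}u_k,\qquad w=\sum_{k\ne j}c_ku_k^* .$$

The pair $(v,w)$ is independent of $u^*$, and $w$ is a nondegenerate Gaussian variable. The identity $y=u+v$ becomes

$$T_y(cu^*+w)=T_u(u^*)+v\quad\text{almost surely.}$$

Thus, for almost every value $(b,t)$ of $(v,w)$, we have $T_y(cz+t)=T_u(z)+b$ for almost all $z$, and by left continuity for all $z$. Subtracting the case $z=0$ gives

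$$T_y(cz+t)-T_y(t)=T_u(z)-T_u(0)=:D(z). \tag{7}$$

Since $w$ has a positive density, (7) holds for Lebesgue almost all $t$, and by left continuity for all $t$. Adding (7) at $(z,t)=(z_1,cz_2)$ and at $(z_2,0)$ shows that $D(z_1+z_2)=D(z_1)+D(z_2)$. A monotone additive function is linear. Hence $u=T_u(0)+D(u^*)$ is Gaussian, and so is $s_j$. $\square$

## 3 The minimum entropy contrast for a group of sources

We can now prove Theorem 3 of [4]. Here and below, the strict inequality in the ordering of the sources is void when $E=N$.

**Theorem 1.** *In model (1), let the sources have finite entropies with*

$$h(s_1)\le\dots\le h(s_E)<h(s_{E+1})\le\dots\le h(s_N),$$

*and let $s_E$ be non-Gaussian. Then the global maxima of*

$$\Psi_{ME}(\mathbf y)=-\sum_{i=1}^Eh(y_i)\quad\text{subject to}\quad\operatorname{Cov}(\mathbf y)=\mathbf I_E$$

*are exactly the vectors obtained from $[s_1,\dots,s_E]^T$ by permutations and changes of sign.*

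*Proof.* Put $h_j=h(s_j)$ and $d_j=\sum_iG_{ij}^2$. The $d_j$ are the diagonal entries of the orthogonal projector $\mathbf G^T\mathbf G$, so $0\le d_j\le1$ and $\sum_jd_j=E$. Applying Lemma 2 to each row of $\mathbf G$, we obtain

$$\begin{aligned}\sum_{i=1}^Eh(y_i)-\sum_{j\le E}h_j\ &\ge\ \sum_{j=1}^Nd_jh_j-\sum_{j\le E}h_j\\&=\ \sum_{j\le E}(1-d_j)(h_E-h_j)+\sum_{j>E}d_j(h_j-h_E)\ \ge\ 0 .\end{aligned}\tag{8}$$

The vectors in the statement make the left side zero, so they are maxima.

Conversely, at a maximum both inequalities in (8) are equalities. The second forces $d_j=0$ for $j>E$, so only $s_1,\dots,s_E$ enter the outputs. None of these is Gaussian, since $h_j\le h_E<h_\varphi$. The first forces equality in (5) for every row, so by Lemma 2 all entries of $\mathbf G$ are $0$ or $\pm1$. The rows are orthonormal, and therefore they select $s_1,\dots,s_E$ once each, up to sign. $\square$

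**On the hypotheses.** Finiteness of the entropies is implicit in [4], where they are the entries of a real matrix. It cannot be dropped: if $N=3$, $E=2$ and $h(s_1)=-\infty$, every admissible $\mathbf G$ with first row $[1,0,0]$ gives $\Psi_{ME}=+\infty$. The densities are otherwise arbitrary, and any number of the unwanted sources may be Gaussian.

Ties among the desired sources are also covered. The last step in [4] argues from the fact that $\mathbf G\operatorname{diag}(e^{2h_j})\mathbf G^T$ is diagonal. This alone does not exclude a rotation of two sources of equal entropy, whereas the equality statement of Lemma 2 does.

**On the ingredients.** The use of monotone Gaussian transport for the EPI, together with identity (2), comes from Rioul [12]. Formula (3) is a form of Stein's Gaussian integration by parts [15], which Talagrand [16] combined with monotone transport. Comparing a score of the sum with scores of the summands in $L^2$ is the pattern of Stam and Blachman [1, 14]. Their score is $p'/p$, which controls Fisher information, so they need the heat flow to return to entropy. The normal score reaches entropy directly through (4).

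The rigidity behind (7) also underlies the equality case of the subadditivity of Wasserstein distance to the Gaussian [9], recently used for source separation in [10]. The rearrangement in (8) is the standard proof of Fan's principle [6].

## 4 The contrast based on higher order cumulants

Consider the index of non-Gaussianity $\psi_{ME}(u)=h_\varphi-h(u)$. Lemma 2 says that $\psi=\psi_{ME}$ has the following property.

> **(P)** If $\sum_ja_j^2=1$, then $\psi\big(\sum_ja_js_j\big)\le\sum_ja_j^2\psi(s_j)$. The inequality is strict if $0<|a_j|<1$ and $\psi(s_j)>0$ for some $j$.

Apart from invariance under a change of sign, this is all that the proof of Theorem 1 requires of the index. As observed in [4], cumulants can therefore be treated in parallel. Fix an integer $q\ge3$, let $C_u^q$ be the cumulant of order $q$ of $u$, and put $\psi_{Cum}(u)=|C_u^q|$. The next result is Theorem 4 of [4].

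**Theorem 2.** *In model (1), let the sources have finite absolute moments of order $q$, and suppose that $\psi=\psi_{Cum}$ satisfies*

$$\psi(s_1)\ge\dots\ge\psi(s_E)>\psi(s_{E+1})\ge\dots\ge\psi(s_N),\qquad\psi(s_E)>0. \tag{9}$$

*Then the global maxima of $\sum_i\psi(y_i)$ subject to $\operatorname{Cov}(\mathbf y)=\mathbf I_E$ are exactly the signed permutations of $[s_1,\dots,s_E]^T$.*

*Proof.* Cumulants are homogeneous and add over independent variables. For $y=\sum_ja_js_j$ with $\sum_j a_j^2=1$, this gives

$$|C_y^q|=\Big|\sum_ja_j^qC_{s_j}^q\Big|\le\sum_j|a_j|^q\,|C_{s_j}^q|. \tag{10}$$

Property (P) follows, because $|a|^q<a^2$ for $0<|a|<1$. Now use (8) with $-\psi$ in place of $h$. The signed permutations attain the bound. At any maximum $d_j=0$ for $j>E$, and (P) forces the remaining entries of $\mathbf G$ to be $0$ or $\pm1$. Orthonormality of the rows finishes the proof. $\square$

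## 5 Extension to multichannel blind deconvolution

Bessel's inequality holds for infinite orthonormal families, so Lemma 2 already covers filters of infinite length. This yields Theorem 5 of [4], which is stated there without proof.

**Theorem 3.** *Let $s_1[n],\dots,s_N[n]$, $n\in\mathbb Z$, be mutually independent real i.i.d. processes with zero mean and unit variance. Take either $\psi=\psi_{ME}$, with finite source entropies, or $\psi=\psi_{Cum}$, with finite absolute moments of order $q$. Assume (9). Among the outputs*

$$y_i[n]=\sum_{j=1}^N\sum_{k\in\mathbb Z}G_{ij}[k]\,s_j[n-k],\qquad i=1,\dots,E,$$

*of real square summable filters with $\mathbb E\big[y_i[n]\,y_l[m]\big]=\delta_{il}\delta_{nm}$, the global maxima of $\sum_i\psi(y_i[n])$ are exactly*

$$y_i[n]=\pm s_{\pi(i)}[n-k_i],$$

*where $\pi$ is a permutation of $\{1,\dots,E\}$ and the $k_i$ are integers.*

*Proof.* Property (P) holds for the countable family $(s_j[n-k])_{j,k}$. For entropy this is Lemma 2. For cumulants we use the Marcinkiewicz–Zygmund inequality [11] in the form $\|\sum_k\xi_k\|_q^2\le B_q\sum_k\|\xi_k\|_q^2$, valid for independent centered $\xi_k$ and $q\ge2$, with $B_q$ depending only on $q$. It shows that the series converge in $L^q$, so (10) passes to the limit.

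Put $d_j=\sum_{i,k}G_{ij}[k]^2$. The outputs have unit variance, so $\sum_jd_j=E$. The $y_i[k]$ are orthonormal and $G_{ij}[k]=\mathbb E\big[y_i[k]\,s_j[0]\big]$, so Bessel's inequality gives $d_j\le1$. Hence (8) holds with $-\psi$ in place of $h$, and the stated outputs attain the bound.

At any maximum, $d_j=0$ for $j>E$, and (P) makes each output a signed and delayed copy of one of the first $E$ sources. Two outputs cannot copy the same source, since they would then be correlated at some lag. $\square$

## 6 Conclusions

For real sources of finite entropy, the minimum entropy theorem of Cruces, Cichocki and Amari follows from one bound on the correlation of normal scores together with Bessel's inequality. Equality in Bessel's inequality identifies the maxima without regularity assumptions on the densities, and the same argument covers convolutive mixtures of infinite length. Unlike the transport proof in [12], our proof is given only for scalar variables, which is all that these extraction theorems require.
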